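# The algebraic degree of optimal designs for inverse polynomial regression models

Claude

*Autonomous unpublished manuscript*

*Abstract:* On a sufficiently large design space, the local $D_1$-, $E$- and extrapolation optimal designs for the inverse quadratic regression model have a common support, which can be written down by means of square roots. We show that this is impossible for every inverse polynomial model of degree $n\ge 3$ with positive coefficients. For design spaces containing the Chebyshev points of the half line we determine the exact algebraic degree $d_n$ of the support, as a function of the parameters, and prove that its Galois group is the full symmetric group. Consequently, any formula for the support which is valid on an open set of parameters, and is built from elementary functions, radicals and roots of polynomials, must solve an equation of degree at least $d_n$. This bound is attained. Its first values are $42$, $336$ and $1340$, and it grows exponentially.

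## 1. Introduction

The inverse polynomial regression model of Nelder (1966) has the expected response
$$\eta(u,\theta)=\frac{u}{P(u)},\qquad P(u)=\theta_0+\theta_1u+\dots+\theta_nu^n,\qquad u\ge0 .\tag{1.1}$$
For $n=2$, local $D$-optimal designs were studied by Cobby, Chapman and Pike (1986) and Haines (1992). Dette and Kiss (2009) treated the $D_1$-, $E$- and extrapolation criteria. They proved that on a sufficiently large design space all three lead to the points $u^*/\rho$, $u^*$, $\rho u^*$, where
$$u^*=\sqrt{\theta_0/\theta_2},\qquad \rho+\rho^{-1}=2+\sqrt2\,\bigl(2+\theta_1/\sqrt{\theta_0\theta_2}\bigr).\tag{1.2}$$
Their method is to guess the geometric form, solve the necessary conditions by radicals, and verify that the resulting function equioscillates.

The description of the support by equioscillation holds for every degree [see Kiefer and Wolfowitz (1965) and Imhof and Studden (2001)]. For certain rational models with a palindromic denominator, Dette and Kiss (2012) found a symmetry which explains the geometric form and halves the number of unknowns. Papp (2012) gave a numerical method for general rational models. These results leave open whether (1.2) has an analogue for the inverse cubic or any higher model. We know of no lower bound for the equations that have to be solved.

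The present paper gives the exact bound. Put
$$a=\Bigl\lceil \frac{n+1}2\Bigr\rceil,\qquad b=\Bigl\lfloor \frac{n+1}2\Bigr\rfloor,\qquad L(m,k)=\frac{m}{m-k}\binom{m-k}{k},$$
$$N_n=\sum_{0\le j\le b/2}\binom nj L(2n-4j,a-2j)\,L(2n-4j,b-2j),\qquad d_n=\begin{cases}N_n,& n\text{ even},\\ N_n/2,& n\text{ odd}.\end{cases}\tag{1.3}$$
For $n\ge3$, positive coefficients and a sufficiently large design space, we show that the common support of the three designs has algebraic degree $d_n$ and Galois group $S_{d_n}$. On an open set of parameters, the problem therefore cannot be reduced to equations of smaller degree by radicals or elementary functions.

Section 2 replaces the design problem by a system of complex equations. In Section 3 we count its solutions and show that they are all analytic continuations of the optimal one. Section 4 determines the Galois group and derives the lower bound, and Section 5 discusses its scope.

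The general strategy of combining transitivity with transpositions is familiar from Harris (1979). We also use the description of rational functions by permutations [see Lando and Zvonkin (2004)] and the classical variation of a rational function with respect to its critical values. The notion of a formula is taken from topological Galois theory [see Khovanskii (2014), and Bannister, Devanny, Eppstein and Goodrich (2014) for a similar use in graph drawing].

## 2. Preliminaries

Throughout, $n\ge3$ and $\theta\in\Theta=(0,\infty)^{n+1}$. Observations are independent and normal with constant variance. A design $\xi$ is a finitely supported probability measure on the design space $\mathcal U$. Its information matrix is $M(\xi,\theta)=\int ff^Td\xi$, where
$$f(u,\theta)=-\frac{u}{P(u)^2}(1,u,\dots,u^n)^T .$$
A $c$-optimal design minimizes $c^TM^-(\xi,\theta)c$ subject to estimability. The choice $c=(0,\dots,0,1)^T$ gives the $D_1$-criterion, and $c=f(x_e,\theta)$ with $0<x_e\notin\mathcal U$ gives the extrapolation criterion. An $E$-optimal design maximizes the smallest eigenvalue of $M(\xi,\theta)$.

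The linear combinations of the components of $f$ are the functions
$$\phi=g/P^2,\qquad \deg g\le n+1,\tag{2.1}$$
with $g(0)=0$. We write $\phi'=H/P^3$, where $H=g'P-2gP'$ has degree at most $2n$.

We call a quadruple $(P,g,A,B)$ of complex polynomials with $\deg g\le n+1$ a *solution* if the following conditions hold.

- $A$ and $B$ are monic of degrees $a$ and $b$. Their $n+1$ zeros, the *contact points*, are distinct and are not zeros of $P$.
- Each zero of $A$ is a zero of $P^2-g$ of order exactly two, and each zero of $B$ is a zero of $P^2+g$ of order exactly two.

The condition $g(0)=0$ is imposed only where stated. A contact point $u_i$ is a nondegenerate critical point of $\phi$, and the derivative of its critical value in a direction $\dot g$ is $\dot g(u_i)/P(u_i)^2$. The implicit function theorem and the Vandermonde determinant therefore give the following fact.

**(2.2)** *If $x_0$ is not a contact point of a given solution, then the nearby solutions form the graph of a holomorphic function of $(P,g(x_0))$.*

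**Lemma 2.1.** *Let $P$ have positive coefficients and $2\deg P>n+1$. There is a unique function (2.1) with $g(0)=0$ and $|\phi|\le1$ on $[0,\infty)$ such that $\phi(u_i)=(-1)^i$ at some points $0<u_0<\dots<u_n$. These are the only points of $[0,\infty)$ with $|\phi|=1$. They are the contact points of a solution and depend analytically on $P$.*

**Proof.** The functions $u^k/P^2$, $1\le k\le n+1$, form a Chebyshev system on $(0,\infty)$ and vanish at $0$ and $\infty$. Existence and uniqueness thus follow from the alternation theorem [see Karlin and Studden (1966)].

Only the coefficients of $u^2,\dots,u^{2n+2}$ in $P^4-g^2$ can be negative. By Descartes' rule this polynomial has at most $2n+2$ positive zeros. Hence the $u_i$ are its only positive zeros, and they are exactly double.

For nearby real $P$, continue the solution by (2.2) with $g(0)=0$. The same count shows that $|\phi|\le 1$ remains true, which proves analyticity. $\Box$

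We call $u_0,\dots,u_n$ the Chebyshev points and assume that $\mathcal U\subset[0,\infty)$ is a closed interval containing them.

Two known results apply to a Chebyshev system on a compact interval. The $c$-optimal design is supported on all Chebyshev points if $\det(f(x_1),\dots,f(x_n),c)\neq0$ for all distinct $x_i$ [Kiefer and Wolfowitz (1965)]. The same holds for the $E$-optimal design if any $n$ components of $f$ also form a Chebyshev system [Imhof and Studden (2001), Theorem 2.1]. By Descartes' rule these conditions hold here on every compact subinterval of $\mathcal U\cap(0,\infty)$. Thus the local $D_1$-, $E$- and extrapolation optimal designs are supported at the zeros of
$$W(u,\theta)=\prod_{i=0}^n\bigl(u-u_i(\theta)\bigr).\tag{2.3}$$

Let $\mathcal S$ be the set of solutions with $P$ monic of degree $n$. By (2.2) it is a smooth variety of pure dimension $n+1$, and it is open in its closure $\bar{\mathcal S}$. A solution in $\mathcal S$ is *regular* if

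- $P$ has simple zeros and is prime to $g$, and $\deg g=n+1$;
- the values of $\phi$ at the $n-1$ zeros of $H/(AB)$ are distinct and different from $0$ and $\pm1$.

These values are the *free* critical values. Regularity is a Zariski open condition, and "generic" will mean outside a proper algebraic subset.

One identity is used repeatedly. Suppose that, for some solution, all zeros of $P^2\pm g$ in a disc are contact points. Then $P^2-g=\alpha^2$ and $P^2+g=\beta^2$ in this disc, with holomorphic $\alpha,\beta$, and
$$(\beta+\mathrm i\alpha)(\beta-\mathrm i\alpha)=2P^2,\qquad (\beta+\mathrm i\alpha)^2+(\beta-\mathrm i\alpha)^2=4g .\tag{2.4}$$
The functions $\beta\pm\mathrm i\alpha$ have no common zero, so all their zeros have even order.

## 3. The number of solutions

We first describe how solutions can degenerate.

**Lemma 3.1.** *Consider a sequence in $\mathcal S$ with $P\to P_0$, $\|g\|\to\infty$ and $g/\|g\|\to g_0$. Then every zero of $g_0$ is a zero of $P_0$, and a zero of order $m$ attracts exactly $m$ contact points. All zeros of $H$ which tend to infinity are contact points. Consequently the map*
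$$\Pi:\bar{\mathcal S}\to\{(P,\lambda)\},\qquad \lambda=g(0),$$
*is finite over the set $P(0)\ne0$.*

**Proof.** Since $g=\pm P^2$ at contact points, these accumulate only at infinity and at zeros of $g_0$.

Let $x$ be a zero of $g_0$ of order $m$. Each of $P^2\pm g$ has $m$ zeros near $x$, so $x$ attracts at most $m$ contact points. If $P_0(x)\ne0$, it attracts at most $m-1$, because $H_0=g_0'P_0-2g_0P_0'$ has order $m-1$ there.

The degree of $H_0$ is $\deg g_0+n-1$, so at most $n+1-\deg g_0$ zeros of $H$ tend to infinity. As there are $n+1$ contact points, the first assertions follow.

If $P_0(0)\neq0$, then $g_0(0)\ne0$ and $g(0)\to\infty$. Moreover, $A$ and $B$ are bounded whenever $P$ and $g$ are. Hence $\Pi$ is a proper map of affine varieties, and thus finite. $\Box$

Now write $P=\prod_{k=1}^n(u-z_k)$. Let $\mathcal Y$ be the set of all $(z,g,A,B)$ with $z\in(\mathbb C^*)^n$, $g(0)=0$ and $(P,g,A,B)\in\bar{\mathcal S}$. Its projection to $z$ is finite. A dot denotes the derivative along a tangent vector.

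**Lemma 3.2.** *Consider a generic point of an irreducible subvariety $Y\subset\mathcal Y$. If $\dim Y=n$, it is a regular solution. If $\dim Y=n-1$, one of two alternatives holds.*

*(a) At every zero $x$ of $AB$, possibly after replacing $(g,A,B)$ by $(-g,B,A)$, the orders of vanishing are of one of the following types.*

- *(i) $B(x)\ne0$ and $\operatorname{ord}(P^2-g)=2\operatorname{ord}A$.*
- *(ii) $\operatorname{ord}B=1$, and $P^2-g=\alpha^2$ near $x$, where $\operatorname{ord}\alpha=\operatorname{ord}A$ and $\operatorname{ord}(\sqrt2P\pm\alpha)\le2$.*
- *(iii) $\operatorname{ord}A=\operatorname{ord}B=\operatorname{ord}P=2$ and $\operatorname{ord}(P^2\pm g)=4$.*

*(b) The point is a* fold*. This means that $P$ has simple zeros and is prime to $g$, that $\deg g=n+1$, and that $H$ is proportional to $(u-x)ABZ$. Here $x$ is a zero of $AB$, $Z$ is monic of degree $n-2$, and $ABZ$ has simple zeros.*

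*At a fold, the critical values at the zeros of $Z$ are nonconstant on $Y$. As the tangent vector varies, $\dot\phi/\phi'$ runs through all functions $uS(u)/Z(u)$ with $\deg S\le n-2$, and its value at $z_k$ is $-\dot z_k$.*

**Proof.** Since $\dim Y\geq n-1$, the zeros of $P$ are simple, except possibly for one double zero. We begin with a parity rule.

**(3.1)** *If $\operatorname{ord}_x(P^2-g)=2\operatorname{ord}_xA$ and $\operatorname{ord}_x(P^2+g)=2\operatorname{ord}_xB$, then $\min(\operatorname{ord}_xA,\operatorname{ord}_xB)$ is even.*

Indeed, (2.4) applies to the approximating solutions. The limits of $\beta\pm\mathrm i\alpha$ therefore have even orders at $x$, and the smaller of these is $\min(\operatorname{ord}_x\alpha,\operatorname{ord}_x\beta)$.

Put $\nu(x)=\operatorname{ord}_x(AB)$, and suppose first that $g\equiv0$. Then $A$ and $B$ divide $P$, and (3.1) gives $\nu\le1$ at simple zeros of $P$. So $P$ has a double zero with $\nu\in\{3,4\}$, which is of type (ii) or (iii). Hence $\dim Y=n-1$ and (a) holds.

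Now let $g\not\equiv0$. Let $Z$ be the monic polynomial whose zeros, with multiplicities, are the finite zeros of $\phi'$ at which $\phi\ne\pm1$. Put $\iota(x)=1$ if $P(x)=0$ and $\phi(x)\notin\{\infty,1,-1\}$, and $\iota(x)=0$ otherwise. Define
$$\kappa(x)=\operatorname{ord}_x(H/Z)-\nu(x)-\iota(x).$$

Near a generic point of $Y$ all multiplicities are constant. Consider $\omega=\dot\phi/\phi'$. At a pole or a $\pm1$-point $x$ of $\phi$, the function $\omega$ is holomorphic and $\omega(x)=-\dot x$. Also $\omega(0)=0$, and $\omega=O(u)$ at infinity. Hence $\omega=uS/Z$ with $\deg S\le\deg Z$.

The tangent vector is determined by $\dot z$, and thus by $\omega$ and the velocities of the points with $\iota=1$. Using $\deg H\le 2n$ and $\sum\nu=n+1$, we obtain
$$\dim Y\le\deg Z+1+\sum_x\iota(x)\le n-\sum_x\kappa(x).\tag{3.2}$$

Let $p=\operatorname{ord}_xP$ and $m=\operatorname{ord}_xg$. If $\phi(x)=\pm1$, let $k$ be the order of $\phi\mp1$ at $x$. The restrictions in Table 3.1 follow from $A^2\mid P^2-g$, $B^2\mid P^2+g$ and (3.1). At all points not listed, $\kappa=\nu=0$.

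| Point $x$ | $\kappa$ | Restriction | Cases with $\nu>0$, $\kappa\le1$ |
|---|---|---|---|
| $p=0$, $\phi(x)=\pm1$ | $k-1-\nu$ | $\nu\le k/2$ | $(k,\nu)=(2,1),(4,2),(3,1)$ |
| $p\ge1$, $m<2p$ | $p+m-1-\nu$ | $\nu\le\max(m-1,0)$ | none |
| $\iota(x)=1$ | $3p-1-\nu$ | $\nu\le2p$, $(p,\nu)\neq(1,2)$ | $(p,\nu)=(1,1),(2,4)$ |
| $p\ge1$, $\phi(x)=\pm1$ | $3p+k-1-\nu$ | $\nu\le2p+\lfloor k/2\rfloor$, $(p,k,\nu)\ne(1,2,3)$ | $(p,k,\nu)=(1,1,2)$ |

**Table 3.1.** *Local contributions to (3.2).*

Thus $\kappa\ge0$ everywhere, and $\kappa\ge1$ at a double zero of $P$ and at a common zero of $P$ and $g$. Among the cases in the last column only $(k,\nu)=(2,1)$ has $\kappa=0$. Apart from $(k,\nu)=(3,1)$, these cases are, in order, of types (i), (i), (i), (iii) and (ii).

It remains to consider $\dim Y=n$, and $\dim Y=n-1$ with a point where $(k,\nu)=(3,1)$. In both situations (3.2) consists of equalities and all other contributions vanish. Hence $\iota\equiv0$, $\deg H=2n$, and every function $uS/Z$ occurs as $\omega$.

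At a zero $v$ of $Z$ with critical value $w$, the principal part of $\omega$ is that of $\dot w/\phi'$. These principal parts span a space of dimension one, so $v$ is simple. Since the residues of $\omega$ are arbitrary, the critical values have independent differentials on $Y$. This gives regularity in the first situation and (b) in the second. $\Box$

**Theorem 3.1.** *Let $n\ge3$. For a generic monic $P$ of degree $n$ there are exactly $N_n$ solutions with $g(0)=0$, and all are regular. As $P$ varies, the regular solutions with $g(0)=0$ form a connected manifold.*

**Proof.** There are four steps.

- (A) We identify the number of solutions with the degree of $\Pi$.
- (B) We compute this degree by letting $g(0)$ tend to infinity.
- (C) We connect all regular solutions.
- (D) We impose the condition $g(0)=0$.

**(A)** By Lemma 3.2, for generic $P$ the fibre $\Pi^{-1}(P,0)$ consists of regular solutions. By (2.2), $\Pi$ is locally biholomorphic at each of them. Since $\Pi$ is finite, their number is $\deg\Pi$. Every component of $\bar{\mathcal S}$ has dimension $n+1$ and so meets this fibre. Hence regular solutions are dense in $\bar{\mathcal S}$.

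**(B)** Fix a generic $P$ and consider a sequence of regular solutions with $\lambda=g(0)\to+\infty$. We pass to subsequences freely. By Lemma 3.1, $g/\lambda\to g_0$ with $g_0(0)=1$.

*Contact points near the zeros of $P$.* Suppose that $g_0(z_k)=0$. By Lemma 3.1, (2.4) applies in a small disc around $z_k$. For a suitable sign of $\alpha$, the function $F=(\beta+\mathrm i\alpha)/(\beta-\mathrm i\alpha)$ is holomorphic there, has a double zero at $z_k$ and no other zero, and satisfies
$$\phi=(F+1/F)/2.$$

On the boundary circle $\phi$ is large, so $F$ is uniformly large or uniformly small. The winding number $\operatorname{ord}_{z_k}g_0-2$ of $\phi$ is accordingly $2$ or $-2$. The second value is excluded, so $g_0$ has order four and $F/(2\lambda)\to g_0/P^2$ in the disc. Thus $g_0=\prod_{k\in J}(1-u/z_k)^4$ for some set $J$ of size $j$, and
$$\phi(z_k+\lambda^{-1/2}x)\to\gamma_kx^2+\frac1{4\gamma_kx^2},\qquad k\in J.\tag{3.3}$$
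The constants $\gamma_k\ne0$ depend only on $P$ and $J$. Each limit has two critical points with value $1$ and two with value $-1$, so $2j\le b$.

*Contact points near infinity.* Put $m=2n-4j$ and $r=n+1-4j$. Exactly $r$ zeros of $g$ tend to infinity. If $r>0$, let $R_1$ be the smallest of their moduli. Then
$$\lambda^{-1}R_1^{m}\,\phi(R_1v)\to\gamma\,G(v)/v^m,\qquad \gamma=\prod_{k\in J}z_k^{-4},$$
where $G(0)=1$ and $1\le r_1=\deg G\le r$. The limit has $r_1$ critical points in $\mathbb C^*$, counted with multiplicity, and not all are zeros of $G$. By Lemma 3.1 they are limits of contact points. Hence $\lambda^{-1}R_1^m$ has a finite nonzero limit.

Suppose that $r_1<r$, and let $R_2\gg R_1$ be the next scale of zeros. Then $\phi(R_2v)\to0$ on $\mathbb C^*$, because $r_1<m$. But a suitable multiple of this function has a nonconstant limit with a critical point in $\mathbb C^*$. This produces a contact point at which $\phi\to0$, which is impossible. So $r_1=r$, and after rescaling
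$$\phi(\lambda^{1/m}v)\to\gamma\,G(v)/v^m,\qquad G(0)=1,\quad\deg G=r.\tag{3.4}$$
This also holds for $r=0$.

The $r$ critical points of the limit in $\mathbb C^*$ are simple. Indeed, if $l$ contact points merge, the resulting critical point has multiplicity both equal to $l$ and at least $2l-1$.

*The number of possible limits.* In the variable $1/v$, the limit (3.4) is a polynomial of degree $m$ with leading coefficient $\gamma$ and a zero of order $n-1$ at the origin. Its other critical points are simple; $a-2j$ have value $1$ and $b-2j$ have value $-1$.

By Riemann's existence theorem, such polynomials correspond to the factorizations of a fixed $m$-cycle into an $(n-1)$-cycle, a product of $a-2j$ disjoint transpositions, and a product of $b-2j$ disjoint transpositions [see Lando and Zvonkin (2004), Chapters 1 and 5]. Goulden and Jackson (1992) counted factorizations of this kind. If the $i$th factor has $l_i$ cycles, $l_{is}$ of them of length $s$, and $\sum_i(m-l_i)=m-1$, then the number is
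$$m^2\prod_{i=1}^3\frac{(l_i-1)!}{\prod_sl_{is}!}.$$
In our case this equals $L(m,a-2j)L(m,b-2j)$.

*Every limit occurs exactly once.* Fix $J$ and write
$$g(u)=\lambda\,G(\lambda^{-1/m}u)\prod_{k\in J}\frac{G_k(\lambda^{1/2}(u-z_k))}{G_k(-\lambda^{1/2}z_k)},$$
with $G(0)=1$, $\deg G=r$ and monic quartics $G_k$. There are $n+1$ unknown coefficients. In the coordinates of (3.3) and (3.4), $\phi$ converges to $\gamma_kG_k(x)/x^2$ and to $\gamma G(v)/v^m$, respectively.

Near any of the limits found above, the holomorphic map from the unknowns to the $n+1$ relevant critical values therefore converges to a product map. Its Jacobian consists of nonsingular Vandermonde blocks. Hence for large $\lambda$ exactly one solution lies near each limit. Summing over $J$ gives $\deg\Pi=N_n$.

**(C)** A regular $\phi$ is a covering of the sphere with $2n$ sheets. Its monodromy consists of

- an $(n-1)$-cycle $\sigma_0$ at $0$;
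- products $\sigma_+$, $\sigma_-$, $\sigma_\infty$ of $a$, $b$, $n$ disjoint transpositions at $1$, $-1$, $\infty$;
- one transposition at each free critical value.

Conversely, every transitive system of this shape with product one has genus zero. It comes from a regular solution, which is unique up to an affine change of $u$. Motions of the free critical values lift to paths of regular solutions.

Suppose that the free values lie outside $\mathbb D=\{|w|\le2\}$, and take a base point in $\mathbb D$. We form a graph on the sheets by drawing $\sigma_0$ as a polygon, $\sigma_+$ as red edges and $\sigma_-$ as blue edges. Its components correspond to those of $\phi^{-1}(\mathbb D)$. If the graph is connected we call it a *tree*, since contracting the polygon makes it one. The product of the three permutations is then a $2n$-cycle.

Let $\sigma$ be one of $\sigma_0,\sigma_+,\sigma_-$. Join the base point to a free value by a path which directly follows the path of $\sigma$ in the cyclic order, and let $\tau$ be its transposition. Carry the free value along these paths, around the branch point of $\sigma$, and back. This conjugates $\sigma$ by $(\sigma\tau)^{\pm1}$ and leaves the other two permutations unchanged. In particular, we have the following move, for either colour.

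**(3.5)** *If $(i\,k)$ is a red edge, $l$ lies on no red edge, and $\tau=(i\,l)$ or $(k\,l)$, then the edge can be replaced by either of $(i\,l)$ and $(k\,l)$.*

*Every component of the set of regular solutions contains a tree.* It contains one of the solutions of (B), with $\lambda$ large. The critical points which are not contact points then converge to points where $g_0\neq0$, so the free values lie outside $\mathbb D$. By (3.3) and (3.4), the graph consists of a tree on a set $V$ of $m$ sheets and of $j$ squares with alternating colours.

Let $j>0$. Some free transposition $\tau$ joins $V$ to a square, since otherwise all permutations, including $\sigma_\infty$, would preserve $V$. Winding its path around $\mathbb D$ conjugates $\tau$ by the product of the three permutations, which is cyclic on $V$. We may thus assume that the end of $\tau$ in $V$ lies on no red edge; there are $2n-2a>0$ such sheets. The move (3.5) opens the square and attaches it to the tree. Repeating this removes all squares.

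*Solutions with the same tree are connected.* For a given tree, the free transpositions and $\sigma_\infty$ factorize a fixed $2n$-cycle. These factorizations correspond to the polynomials $Q^2$ with prescribed critical values, where $Q$ is monic of degree $n$ and taken up to translation. The monic $Q$ for which $Q^2$ has $n-1$ distinct nonzero critical values form a connected set. Hence any two factorizations are related by a motion of the free values outside $\mathbb D$.

It follows that we may use any $\tau=(i\,l)$ for which $i$ and $l$ have even distance in the $2n$-cycle, the product being taken with $\sigma$ last. Such a $\tau$ splits the cycle into two even cycles, each of which has a factorization of the kind just described.

Deleting an edge of $\sigma$ also splits the cycle, namely into the two components of the remaining graph. So the distance between the ends of this edge has the parity of the number of sheets which it cuts off. For the edge of a leaf this number is one, and one of the two transpositions in (3.5) is available. Hence *a leaf can be moved, with its edge, to any vertex which has no edge of that colour.*

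*All trees are connected by such moves.* A tree consists of the polygon and of $2(n-1)$ alternating arms, possibly empty. At each vertex of the polygon one arm starts in red and one in blue. Fix an arm which starts in red. We show that it can be lengthened as long as there are edges outside it.

Since $a-b\in\{0,1\}$, the colour needed next is at least as frequent outside this arm as the opposite colour. If another arm ends in the needed colour, we move its leaf. Otherwise every other nonempty arm has even length and starts in the needed colour. As $n-1\ge2$, there is then another arm which is empty and starts in the opposite colour. Moving a leaf there exposes a leaf of the needed colour.

Thus every tree can be changed into the tree with a single arm of length $n+1$, and the regular solutions form a connected set.

**(D)** We now mark a zero of $g$, that is, a sheet outside the polygon. Moving a leaf preserves the mark. If two such sheets $h,i$ have even distance, we may use $\tau=(h\,i)$ with $\sigma=\sigma_0$. The tree is unchanged, and the two zeros are exchanged, as in the local model $x^2+w$ when $w$ encircles $0$.

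If $h$ and $i$ are joined by an edge, their distance again has the parity of the number of sheets cut off. This holds for both colours, because conjugation by $\sigma_0$ fixes $h$ and $i$.

In the tree with a single arm, let $h,i,k$ be its last three vertices. The edge $(h\,i)$ cuts off two sheets, so the marks $h$ and $i$ can be exchanged. Now move the leaf $k$ to another vertex of the polygon. Then $h$ and $i$ have odd distance, so every mark has even distance from one of them.

Hence the regular solutions with a marked zero form a connected set. Translating the marked zero to the origin completes the proof. $\Box$

## 4. The Galois group and the lower bound

**Theorem 4.1.** *Let $n\ge3$. The coefficients of the polynomial $W$ in (2.3), as functions on $\Theta$, generate an extension of $\mathbb C(\theta_0,\dots,\theta_n)$ of degree $d_n$. The Galois group of its normal closure is the symmetric group $S_{d_n}$.*

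**Proof.** Multiplying $P$ by a constant does not change $W$, so we take $P$ monic. By Theorem 3.1, the solutions with $g(0)=0$ form a connected covering with $N_n$ sheets over a Zariski open set of polynomials $P$. For odd $n$ we identify $(g,A,B)$ with $(-g,B,A)$. This leaves $d_n$ classes.

Pull the covering back to the space $(\mathbb C^*)^n$ of zeros $z$, and let $\mathcal G$ be its monodromy group on the classes. We prove that $\mathcal G=S_{d_n}$.

In steps (A) and (B) we consider a small loop around a generic point of an irreducible hypersurface $X\subset(\mathbb C^*)^n$. The sheets in one cycle of its monodromy have a common limit, to which Lemma 3.2 applies.

**(A)** *If the limit satisfies alternative (a), the cycle is trivial.* Let $g$ and $\tilde g$ be two sheets of the cycle over the same nearby $z$. We show that $g-\tilde g$ has at least $\nu(x)$ zeros near each zero $x$ of the limit of $AB$. Corresponding square roots for the two sheets are chosen close to the same limit.

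For type (i) we have $\tilde g-g=(\alpha-\tilde\alpha)(\alpha+\tilde\alpha)$, and the second factor has $\operatorname{ord}_xA=\nu(x)$ zeros near $x$.

For type (ii) the same factor supplies $\nu(x)-1$ zeros. Moreover,
$$P^2+g=(\sqrt2P-\alpha)(\sqrt2P+\alpha).$$
These two factors have no common zero, and each has at most two zeros near $x$. The one which vanishes at the zero of $B$ is therefore a square $\chi^2$. By continuity it is the same factor for all sheets of the cycle. Hence $\alpha-\tilde\alpha=\pm(\chi-\tilde\chi)(\chi+\tilde\chi)$, which supplies one more zero.

For type (iii), both functions $\beta\pm\mathrm i\alpha$ in (2.4) have two zeros near $x$. After numbering the two nearby zeros of $P$ suitably, we have along the whole cycle
$$\beta+\mathrm i\alpha=(u-z_1)^2U_1,\qquad \beta-\mathrm i\alpha=(u-z_2)^2U_2,$$
with zero-free $U_1,U_2$. Since $U_1U_2=\tilde U_1\tilde U_2$,
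$$4(g-\tilde g)=(U_1^2-\tilde U_1^2)\Bigl[(u-z_1)^4-(u-z_2)^4\,U_2^2/\tilde U_1^2\Bigr].$$
The bracket tends to $(u-x)^4(1-U_2^2/U_1^2)$. This is not identically zero because $\alpha\beta\not\equiv0$. So the bracket has at least four zeros near $x$.

Together with the origin we have found $n+2$ zeros of $g-\tilde g$. Hence $g=\tilde g$.

**(B)** *Folds contribute at most one transposition of classes.* First, at most two sheets tend to a given fold. Let $x_0$ be its point of third order contact, say with $\phi(x_0)=1$. As in (2.2), the other $n$ contact conditions, the condition $g(0)=0$ and the equation $\phi(x)=1$ determine $g$ holomorphically in terms of $P$ and $x$. At the limiting $P$, this $g$ differs from the fold by $O((x-x_0)^3)$. The remaining equation $\phi'(x)=0$ thus has a double root at $x_0$, and at most two nearby roots for nearby $P$.

Second, let $\phi$ and $\tilde\phi$ be two folds over the generic point of $X$, with polynomials $Z$ and $\tilde Z$. We claim that $\tilde\phi=\pm\phi$. By Lemma 3.2 the tangent space of $X$ consists of the vectors
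$$\dot z_k=-z_kS(z_k)/Z(z_k),\qquad \deg S\le n-2.$$
Since $\sum_kS(z_k)/P'(z_k)=0$, its annihilator is spanned by the vector with entries $Z(z_k)/(z_kP'(z_k))$. The same holds for $\tilde Z$. Hence $\tilde Z=Z$, and
$$\dot\phi/\phi'=\dot{\tilde\phi}/\tilde\phi'$$
for every tangent vector.

The algebraic map $(z,u)\mapsto(\phi,\tilde\phi)$, $z\in X$, therefore has rank one, and its image lies in a fixed algebraic curve. The critical values at the zeros of $Z$ are nonconstant on $X$. For generic $z$ they avoid the finitely many values over which this curve is singular or branched. So near each zero of $Z$, the function $\tilde\phi$ is a holomorphic function of $\phi$.

Fix such a $z$. By Lüroth's theorem, $\mathbb C(\phi,\tilde\phi)=\mathbb C(\psi)$ for a rational function $\psi$ of some degree $\mu$. All $n-2\ge1$ zeros of $Z$ are critical points of $\psi$, so $\mu\ge2$. Write $\phi=R(\psi)$, where $R$ has degree $\varrho=2n/\mu$, and suppose that $\varrho\geq2$.

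Let $w$ be a critical point of $R$, with local degree $k\geq 2$. Its preimages under $\psi$ are ramification points of $\phi$. None of them is a zero of $Z$, where $\phi$ has local degree two and $\psi$ is already ramified. Hence $R(w)\in\{0,\infty,1,-1\}$.

If $R(w)=0$, the only preimage is $u=\infty$, so $k\mu=n-1$. As $\mu$ also divides $2n$, we get $\mu=2$. Then $\psi$ has only one finite critical point, which forces $n=3$ and $k=1$, a contradiction.

Over $\infty$ and $\pm1$, the function $\phi$ has $2n$ points of local degree two, one of local degree three, and no further ramification. So $w$ has $\mu$ distinct preimages and $k=2$. Counting the $2\varrho-2$ critical points of $R$ gives
$$(2\varrho-2)\mu\le2n=\varrho\mu,$$
that is, $\varrho=2$. Two fibres of $\phi$ then consist of $n$ double points each. This is impossible, since the fibres over $\pm1$ contain at most $a<n$ double points.

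Thus $\varrho=1$, and $\tilde\phi$ is a rational function of $\phi$. The two functions have the same degree and the same poles, and both vanish at $0$. Hence they are proportional. Comparing their values at the unique double zero of $H$ gives $\tilde\phi=\pm\phi$. The minus sign requires $a=b$, that is, odd $n$.

By (A) and (B), a small loop around $X$ acts on the classes trivially or as a transposition.

**(C)** *The transpositions act transitively.* The optimal solution is single valued near $P=(1+u)^n$ by (2.2), and loops near this polynomial realize all permutations of the zeros. The covering therefore remains connected after it is pulled back, and $\mathcal G$ is transitive.

Let $\mathcal T$ be the normal subgroup generated by the small loops around hypersurfaces. Then $\mathcal G$ acts transitively on the set of $\mathcal T$-orbits through the abelian group $\pi_1((\mathbb C^*)^n)$. This group is generated by the loops in which one $z_k$ traverses a large circle while the others are fixed. If each such loop fixes one sheet, it fixes all $\mathcal T$-orbits, and there is only one orbit.

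Take $k=n$ and write $P$, up to a constant, as $P_0(u)(1-u/z_n)$. By (2.2) it suffices to find one solution with $g(0)=0$ for some $P_0$ of degree $n-1$ with $P_0(0)\ne0$. Its continuation is single valued for large $z_n$. For $n\ge4$, Lemma 2.1 provides such a solution. For $n=3$ we take generic $z_1,z_2$ and
$$\phi=\tfrac12(F+1/F),\qquad F=\mathrm i\,(1-u/z_1)^2/(1-u/z_2)^2 .$$

So $\mathcal T$ is transitive and generated by transpositions. Hence $\mathcal G=S_{d_n}$. The monodromy group over the coefficients of $P$ contains $\mathcal G$, and it equals the Galois group [see Harris (1979)].

**(D)** *Passage to $W$.* The polynomial $W=AB$ depends only on the class of the solution. Since $S_{d_n}$ is primitive, its coefficients either generate the whole extension of degree $d_n$ or are rational in $\theta$.

In the second case all solutions would have the same contact points. But $g$ is determined by these points and their signs, so there would be at most $\binom{n+1}a=\binom na+\binom nb$ solutions. This contradicts $N_n\ge\binom na\binom nb$, as both factors are at least three. $\Box$

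A *formula of order $r$* is a finite expression in $\theta$ and arbitrary complex constants. It may use rational operations, radicals of any index, exponentials, logarithms, and roots of polynomials of degree at most $r$ whose coefficients have already been constructed. Trigonometric functions, their inverses and eigenvalues of $r\times r$ matrices are thereby included. For example, (1.2) gives a formula of order one.

**Theorem 4.2.** *Let $n\ge3$, and let the design space contain the Chebyshev points of Lemma 2.1. There is no nonempty open subset of $\Theta$ on which the support of the local $D_1$-, $E$- or extrapolation optimal design for model (1.1) is given by formulas of order less than $d_n$. It is given by formulas of order $d_n$.*

**Proof.** For the second assertion, adjoin a primitive element of the extension in Theorem 4.1 and then solve $W=0$, which has degree $n+1\le d_n$.

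Now suppose that formulas of order $r<d_n$ exist. On a small ball they define a tower $\mathbb C(\theta)=K_0\subset\dots\subset K_l$ of fields of meromorphic functions, each closed under partial derivatives. We show by induction that the Galois group of Theorem 4.1, taken over $K_i$, contains the alternating group.

A transcendental step does not change the group. If a logarithm $y$ is algebraic of degree $m$ over $K_i$, then $y-\operatorname{Tr}(y)/m$ has zero derivatives, so $y\in K_i$. If an exponential $y$ is algebraic of degree $m$, then $y^m/\operatorname{Norm}(y)$ is constant, so $y$ is a radical.

Every algebraic step thus lies in a Galois extension whose group is cyclic or has order at most $r!<d_n!/2$. Such an extension cannot remove the alternating group, which is simple and nonabelian.

The group over $K_l$ is therefore still transitive, and $K_l$ cannot contain all coefficients of $W$. This is a contradiction. $\Box$

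**Remark 4.1.** The assumption $n\ge3$ enters at two decisive places. In the proof of Theorem 3.1 the polygon needs a second vertex. In the proof of Theorem 4.1 a fold needs a critical value which can move. Both fail for the inverse quadratic model.

## 5. Further discussion

Table 5.1 shows the first values of the bound. For the inverse cubic model, (1.3) gives $N_3=9^2+3=84$, so an equation of degree $42$ is unavoidable. The term $j=0$ in (1.3) and Stirling's formula show that $d_n\ge C\,(27/4)^n/n$ for some constant $C>0$.

| $n$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Support points | 4 | 5 | 6 | 7 | 8 |
| $d_n$ | 42 | 336 | 1340 | 12720 | 47516 |

**Table 5.1.** *The least order of a formula for the common support of the local $D_1$-, $E$- and extrapolation optimal designs.*

The Chebyshev points depend only on the span of the components of the gradient. Theorem 4.1 is therefore unchanged by a birational change of parameters, such as the analogue of the second parameterization of Dette and Kiss (2009).

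The bound concerns exact formulas on open sets of parameters. It does not exclude simplifications on special subfamilies, such as palindromic denominators, and it places no restriction on numerical approximation. We also make no claim about $D$-optimal designs, or about design spaces which are too small to contain the Chebyshev points.
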